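# Realizing pure adaptive search with local moves and comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure adaptive search (PAS) solves a finite global optimization problem in $O(m)$ expected iterations, where $2^{-m}$ is about the probability of drawing an optimum at random. Each iteration, however, needs an exact sample from an improving level set. We give a parameter-free algorithm that uses only random starts, reversible local moves and comparisons of objective values. Up to logarithmic factors it finds an optimum in $R^2m^2$ expected evaluations, where $R$ is an effective resistance determined by the local moves and the points that PAS visits. No mixing is assumed, and the range of the objective may be arbitrarily large. Given bounds on $m$ and on a similar resistance for all level sets, the method also simulates PAS to any prescribed accuracy.

We show that $R$ is at most four times the round-trip time of any reversible tempering method that uses the same moves and gives better points at least as much weight. Under uniform sampling on a graph, the running time is polynomial in the degree, in the logarithm of the domain size and in $1/\kappa$. Here $\kappa$ measures how often PAS visits the thinnest wall around the optimum.

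*Keywords:* Global optimization; Pure adaptive search; Great Deluge; Simulated tempering; Effective resistance

## 1. Introduction

Pure adaptive search draws each new point from the part of the domain that improves on the current point. Its expected number of iterations is linear in dimension for Lipschitz problems [16]. Zabinsky, Wood, Steel and Baritompa [17] proved the same for the lattice $\{1,\dots,k\}^n$. They suggested that local methods resembling PAS, such as the Great Deluge algorithm [5], might have reasonable complexity. The obstacle is the cost of one iteration. PAS has been implemented for convex programs, where a random walk mixes rapidly in every level set [11], and on a quantum computer, with a quadratic gain over pure random search [2].

In this paper we show that if the optimum can be reached by local moves without crowding any point much more than PAS does, then one fixed algorithm reaches it efficiently. The paths need only exist. They may be chosen with full knowledge of the objective, while the algorithm sees only the outcomes of comparisons.

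We start from a formula in [17]. PAS visits a point $x$ with probability $\mu(x)/p(x)$, where $\mu$ is the sampling distribution and $p(x)$ is the probability of drawing a point at least as good as $x$. We turn these probabilities into the conductances of an electrical network and obtain four results.

- An algorithm that we call the *terraced deluge* reaches any level set in expected time polynomial in the resistance to that set and the logarithm of its inverse probability (Theorem 4).
- Given such bounds for flows that spread over each level set in proportion to $\mu$, it approximately simulates weak and strong PAS in polynomial time (Theorem 5).
- Without tuning, it is polynomially competitive with the round-trip time of every reversible tempering method that has the same moves and nonincreasing weights (Corollary 6). No algorithm can compete in this way with one-way times (Proposition 7).
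- Under uniform sampling on a graph, its running time is bounded in terms of a minimum cut. When a set of points rarely visited by PAS may be blocked, the same cut gives a lower bound for every local algorithm on every instance (Theorem 8).

Several ingredients have a history. The weight $1/p$ is the ensemble of Hesselbo and Stinchcombe [8], who observed that it dominates every nonincreasing ensemble. Building a ladder of level sets from sample quantiles is the idea of nested sampling [12]. The closest algorithm to ours is diffusive nested sampling [1], which lets a Markov chain move up and down the ladder. Regeneration in Markov chain sampling is treated in [10]. Round-trip times are a standard measure of performance in statistical physics [3,14].

The earlier guarantees known to us assume more. Adaptive annealing [13] needs a sampler at every temperature, and the analysis of "go with the winners" in [4] needs expansion inside the components of level sets. The Wang–Landau algorithm [15] learns weights on a partition fixed in advance. Its convergence is proved in [6] for proposal densities bounded below, and its efficiency is analyzed in [7] on a three-state example.

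Without mixing, sample quantiles are biased, and the biases can multiply down the ladder. The new step here is to place each level by an absolute count of visits per excursion. We show that a single resistance bound then keeps the error bounded at every depth.

## 2. Analysis of the terraced deluge

### 2.1. Terminology

We minimize a nonconstant real function $f$ on a finite set $S$. We can draw points from a positive probability measure $\mu$, and propose moves from a Markov kernel $Q$ satisfying $\mu(x)Q(x,x')=\mu(x')Q(x',x)$. Cost is the number of evaluations of $f$. We write $\mu(g)=\sum_x\mu(x)g(x)$.

Put $p(y)=\mu\{f\le y\}$, and abbreviate $p(f(x))$ to $p(x)$. A *level set* is a nonempty set $A=\{f\le y\}$, and $\mu_A$ denotes $\mu$ conditioned on $A$. The set of global minimizers is $B_1$, and $\pi_1=\mu(B_1)$.

From the point $x$, *weak PAS* samples $\mu_A$ with $A=\{f\le f(x)\}$, and *strong PAS* does so with $A=\{f<f(x)\}$. Both start from $\mu$. By Theorem 1 of [17] and its proof, strong PAS visits $x$ with probability
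$$\rho(x)=\mu(x)/p(x).$$
By Corollary 2 there, its expected number of iterations satisfies
$$H:=\sum_x\rho(x)\le 1+\log(1/\pi_1).$$

A *weight* is a positive function $w$ on $S$ that is a nonincreasing function of $f$. For a weight $w$ and a function $g$ on $S$, set
$$\mathcal D_w(g)=\frac12\sum_{x,x'}\mu(x)Q(x,x')\min\{w(x),w(x')\}\,(g(x)-g(x'))^2,\qquad \mathcal E_w(g)=\mu(g^2)+\mathcal D_w(g).$$
If $w\ge w'/2$, then $\mathcal E_{w'}\le2\mathcal E_w$. We omit the subscript when $w=1/p$.

The *resistance* $R(B)$ of a level set $B$ is defined by
$$1/R(B)=\min\{\mathcal E(g): g=1\text{ on }B\}.\tag{1}$$
We also let $R^*$ be the least constant such that
$$\mu_A(g)^2\le R^*\,\mathcal E(g)\quad\text{for all level sets }A\text{ and all }g.\tag{2}$$
Clearly $1\le R(B)\le\min\{R^*,1/\mu(B)\}$.

To interpret these quantities, join $x$ to $x'$ by a conductance $\mu(x)Q(x,x')/\max\{p(x),p(x')\}$, and join an outside source to each $x$ by a conductance $\mu(x)$. Then $R(B)$ is the least energy of a unit flow from the source to $B$ [9, Chapter 2]. For $R^*$, the flow must arrive in proportion to $\mu$, and we take the worst level set. One good flow bounds $R(B)$, whatever traps lie elsewhere.

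### 2.2. The algorithm

The Metropolis kernel $M_w$ proposes $x'$ from $Q(x,\cdot)$ and accepts it with probability $\min\{1,w(x')/w(x)\}$. An *excursion* with weight $w$ starts at a draw from $\mu$. At a point $x$ it ends with probability $1/(1+w(x))$, and otherwise takes one step of $M_w$. Each position occupied, including a repeat after a rejection, counts as one *visit* and costs at most one evaluation.

**Terraced deluge.** The inputs are a positive integer $N$ and $\delta\in(0,1)$. Set the water level $b_0=+\infty$. Stage $i=0,1,2,\dots$ is as follows.

1. Let $w_i(x)=2^{\ell(x)}$, where $\ell(x)$ is the number of the levels $b_1,\dots,b_i$ that exceed $f(x)$.
2. Run $s_i$ independent batches, where $s_i$ is the least odd integer that is at least $64\log(4(i+1)/\delta)$. A batch consists of $N$ excursions with weight $w_i$, and is cut off after $256N^2(i+1)$ visits in all.
3. Each batch reports the $4N$th smallest objective value among its visits, counted with multiplicity. It reports $+\infty$ if it has fewer than $4N$ visits.
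4. Let $b_{i+1}$ be the smaller of $b_i$ and the median report.

Objective values are used only in comparisons.

The *parameter-free version* proceeds in rounds $t=1,2,\dots$. In round $t$, for each $N\in\{2,4,\dots,2^t\}$, it runs a fresh copy with $\delta=1/4$ for $2^t$ visits.

### 2.3. General analysis

Given $a:S\to[0,\infty)$, mark each visit to $x$ independently with probability $a(x)/(1+w(x)+a(x))$. Let $g(x)$ be the probability that an excursion started at $x$ carries a mark. Let $\alpha$ be the same probability for a start drawn from $\mu$.

**Lemma 1.** *For an excursion with weight $w$:*

(i) *the expected number of visits to $x$ is $\mu(x)(1+w(x))$;*

(ii) *the first mark falls at $x$ with probability $\mu(x)a(x)(1-g(x))$;*

(iii) $\mathcal E_w(g)=\mu(ag(1-g))$ *and* $\alpha=\mathcal E_w(g)+\mu(a(1-g)^2)$.

**Proof.** Conditioning on the first step gives $(1+w+a)g=a+wM_wg$, that is,
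$$g+w(g-M_wg)=a(1-g).\tag{3}$$
Let $d(x)$ be the expected number of visits to $x$ not preceded by a mark. Then $d=\mu+dP$, where
$$P(x,x')=\frac{w(x)}{1+w(x)+a(x)}\,M_w(x,x').$$
All row sums of $P$ are below one, so this equation has a unique solution. Since $M_w$ is reversible for $\mu w$, (3) shows that the solution is $d=\mu(1+w+a)(1-g)$. Taking $a=0$ gives (i), and multiplying $d$ by the marking probability gives (ii).

Multiplying (3) by $\mu g$ and summing gives the first identity in (iii). The second follows because $\alpha=\mu(a(1-g))$ by (ii). □

The next lemma needs no information about the values of $p$ deep inside $A$, which the algorithm has not yet learned.

**Lemma 2.** *Let $A\supseteq B$ be level sets, let $u=\min\{1/p,1/\mu(A)\}$, and suppose $w\ge u/2$. For $a=1_A/\mu(A)$ we have $\alpha\ge1/(4R(B))$.*

**Proof.** Put $\varphi=(1-g)1_A$, so that $g+\varphi=1$ on $A$. The conductances of $\mathcal E$ and $\mathcal E_u$ differ only for pairs inside $A$. Hence
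$$1/R(B)\le\mathcal E(g+\varphi)=\mathcal E_u(g+\varphi)\le2\mathcal E_u(g)+2\mathcal E_u(\varphi).$$
Here $\mathcal E_u(g)\le2\mathcal E_w(g)$. Since $\varphi\ge0$, we have $(\varphi(x)-\varphi(x'))^2\le\varphi(x)^2+\varphi(x')^2$, and so
$$\mathcal E_u(\varphi)\le\Bigl(1+\frac1{\mu(A)}\Bigr)\mu(\varphi^2)\le2\mu(a(1-g)^2).$$
Lemma 1(iii) now gives $1/R(B)\le4\alpha$. □

Call the level $b_i$ *good* if
$$\mu\{f\le b_i\}\ge2^{-i}\quad\text{and}\quad\mu\{f<b_i\}\le64N\,2^{-i}.\tag{4}$$
The two conditions concern the improving sets of weak and strong PAS respectively, so ties need no separate treatment. The level $b_0$ is good.

Suppose that $b_0,\dots,b_i$ are good. If $w_i(x)=2^j$ with $j<i$, then $f(x)\ge b_{j+1}$, and so $p(x)\ge2^{-j-1}$. Therefore
$$w_i\ge\min\{2^i,\,1/(2p)\}.\tag{5}$$
In particular, $w_i$ meets the hypothesis of Lemma 2 whenever $\mu(A)\ge2^{-i}$. Also
$$\mu(w_i)=1+\sum_{j=1}^i2^{j-1}\mu\{f<b_j\}\le1+32Ni.$$
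By Lemma 1(i), an uncut batch has mean length at most $32N^2(i+1)$. Markov's inequality gives
$$P(\text{a given batch of stage }i\text{ is cut off})\le1/8.\tag{6}$$

**Lemma 3.** *Let $B$ be a level set and $N\ge9R(B)$. Let $m$ be a positive integer such that $2^{1-m}\ge\mu(B)$, or any positive integer if $B=B_1$. Then $b_0,\dots,b_m$ are all good with probability at least $1-\delta/4$.*

**Proof.** Fix $i<m$ and condition on good levels $b_0,\dots,b_i$. Call a report $z$ *low* if $p(z)<2^{-i-1}$, and *high* if $\mu\{f<z\}>32N2^{-i}$.

A low report requires $4N$ visits to $\{p<2^{-i-1}\}$, a set of measure less than $2^{-i-1}$. By Lemma 1(i), the expected number of such visits in a batch is at most $N(1+2^i)2^{-i-1}\le N$. So a report is low with probability at most $1/4$.

If $\mu\{f<b_i\}\le32N2^{-i}$, then $b_{i+1}$ satisfies the second condition in (4) whatever the reports are. Otherwise, let $A$ be the smallest level set with $\mu(A)>32N2^{-i}$. Then $A\subseteq\{f<b_i\}$, so $w_i=2^i$ on $A$. The hypothesis on $m$ gives $A\supseteq B$. By the minimality of $A$, a batch with at least $4N$ visits to $A$ does not report high.

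Mark visits as in Lemma 2. Each visit to $A$ is marked with probability at most $2^{-i}/\mu(A)<1/(32N)$. A batch with fewer than $4N$ visits to $A$ must fall into one of three cases:

- It is cut off. This has probability at most $1/8$ by (6).
- Its $N$ complete excursions carry no mark. This has probability at most $e^{-9/4}<1/8$ by Lemma 2.
- One of its first $4N$ visits to $A$ is marked. This has probability at most $1/8$.

So a report is high with probability at most $3/8$.

The median is low only if more than half of the reports are low, and likewise for high. By Hoeffding's inequality, $b_{i+1}$ fails to be good with probability at most
$$2e^{-s_i/32}\le\frac{\delta^2}{8(i+1)^2}.$$
These bounds sum to less than $\delta/4$. □

**Theorem 4.** *Let $B\ne S$ be a level set, $R=R(B)$ and $m=\lceil\log_2(1/\mu(B))\rceil$.*

(i) *If $N\ge9R$, then with probability at least $1-\delta$ the terraced deluge visits $B$ within $O(N^2m^2\log(2m/\delta))$ evaluations.*

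(ii) *The parameter-free version visits $B$ after an expected number of evaluations*
$$O\bigl(R^2m^2\log^2(2Rm)\bigr).$$

*The implied constants are absolute.*

**Proof.** Stages $0,\dots,m$ make at most $\sum_{i\le m}256N^2(i+1)s_i$ visits, which is within the bound in (i). Suppose $b_0,\dots,b_m$ are good. Since $\mu(B)\ge2^{-m}$, Lemma 2 applies in stage $m$ with $A=B$. Together with (6), it shows that each batch of that stage visits $B$ with probability at least $3/4$. All the batches fail with probability at most $4^{-s_m}\le\delta/4$. With Lemma 3 this proves (i).

For (ii), let $N$ be the power of two in $[9R,18R)$. Let $T_0=O(R^2m^2\log2m)$ be the bound on visits just obtained for this $N$ and $\delta=1/4$, so that $T_0\ge N$. Round $t$ costs at most $t2^t$. Every round with $2^t\ge T_0$ succeeds independently with probability at least $3/4$. The expected cost is therefore $O(T_0\log T_0)$. □

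The algorithm does not depend on $B$, so (ii) covers approximate as well as exact optimization. Neither the number of objective values nor their spacing enters the bound.

The exponent of $R$ cannot be less than one. For a needle in a haystack with uniform $\mu$, we have $R\le|S|$, while every algorithm needs about $|S|/2$ evaluations on average. We do not know whether the exponent two is necessary.

### 2.4. Simulating PAS

**Theorem 5.** *Suppose we are given $R\ge R^*$ and an integer $m\ge\log_2(1/\pi_1)$. Run stages $0,\dots,m$ with $N=\lceil64R\rceil$, at a cost of $O(R^2m^2\log(2m/\delta))$ evaluations. With probability at least $1-\delta$, the resulting data allow all of the following, using only $\mu$, $Q$ and comparisons.*

(i) *The probability of every level set can be estimated within a factor of four.*

(ii) *For any $\varepsilon\in(0,1/2]$, an iteration of weak PAS from any point, or of strong PAS from any nonoptimal point, can be simulated within total variation distance $\varepsilon$ at expected cost $O(RH/\varepsilon)$.*

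(iii) *A complete run of strong PAS can be simulated within total variation distance $\varepsilon$ at expected cost $O(Rm^3/\varepsilon)$.*

**Proof.** We first record two consequences of (2). Let $w\ge1/(2p)$, let $A$ be a level set, and take $a=\theta1_A/\mu(A)$ with $\theta>0$. By (2) and Lemma 1(iii),
$$\mu_A(g)^2\le2R\,\mathcal E_w(g)\le2R\theta\,\mu_A(g).$$
Hence
$$\mu_A(g)\le2R\theta,\qquad\alpha=\theta(1-\mu_A(g))\ge\theta-2R\theta^2.\tag{7}$$

Next let $Y_A$ be the sum of $1/(1+w(x))$ over the visits $x\in A$ of one excursion, and let $Z=Y_A/\mu(A)$. By Lemma 1(i), $EZ=1$. Given the excursion, the probability of no mark is the product over its visits of $(1+a/(1+w))^{-1}$, which is at least $e^{-\theta Z}$. So (7) gives
$$E\bigl(e^{-\theta Z}-1+\theta Z\bigr)\le2R\theta^2.$$
Dividing by $\theta^2$ and letting $\theta\to0$, Fatou's lemma yields
$$EZ^2\le4R.\tag{8}$$

(i) Since $R(B_1)\le R$, Lemma 3 shows that $b_0,\dots,b_m$ are good with probability at least $1-\delta/4$. In that case $w_m\ge1/(2p)$ by (5).

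In each batch of stage $m$, sum $1/(1+w_m)$ over the visits to $A$ and divide by $N$. Let $\hat\mu(A)$ be the median of these numbers. By (6), (8) and Chebyshev's inequality, a batch errs by more than $\mu(A)/2$ with probability at most $3/8$. So the median does with probability at most $e^{-s_m/32}$.

Group the level sets according to which of the intervals $(2^{-j-1},2^{-j}]$, $0\le j\le m$, contains their measure. Apply the last estimate to the smallest and largest member of each group. The total failure probability is at most $2(m+1)e^{-s_m/32}\le\delta/8$. Since $\hat\mu$ is monotone in $A$, outside this event
$$\mu(A)/4\le\hat\mu(A)\le3\mu(A)\quad\text{for every level set }A.$$
Assume this from now on.

(ii) Use the weight $w(x)=3/\hat\mu\{f\le f(x)\}$, which lies between $1/p$ and $12/p$. Its excursions have mean length at most $1+12H$.

To sample the improving set $A$, take $a=\varepsilon1_A/(8R\hat\mu(A))$. This corresponds to a value of $\theta$ between $\varepsilon/(24R)$ and $\varepsilon/(2R)$. Run excursions until the first mark, and return the marked point.

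By Lemma 1(ii), the output equals $x$ with probability
$$\frac{\mu_A(x)(1-g(x))}{1-\mu_A(g)}\ \ge\ \mu_A(x)(1-g(x)).$$
Its distance from $\mu_A$ is therefore at most $\mu_A(g)\le\varepsilon$, by (7). Also $\alpha\ge\theta/2$, so by Wald's identity the expected cost is at most $48R(1+12H)/\varepsilon$.

(iii) Starting with $A=S$, repeat (ii) with accuracy $\varepsilon'=\varepsilon/(4(m+1))$. Stop at the first $x$ with $\hat\mu\{f<f(x)\}=0$, which happens exactly when $x$ is optimal.

An exact iteration at least halves the measure of the improving set with probability at least $1/2$. A simulated one therefore does so with probability at least $1/4$. After $m+1$ halvings the improving set is empty, so the expected number of iterations is at most $4(m+1)$. A step-by-step coupling with PAS fails with probability at most $4(m+1)\varepsilon'=\varepsilon$. The cost bound follows from $H\le m+1$. □

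## 3. Bounds on performance

### 3.1. Comparison with tempering

By a *tempering chain* we mean a finite, irreducible, reversible Markov chain whose state includes a current point $X\in S$, and which has two properties.

(a) From any state with $X=x$, the probability of moving to a state with $X=x'\ne x$ is at most $Q(x,x')$.

(b) The stationary law of $X$ is $\mu v$, where $v$ is a nonincreasing function of $f$.

Examples are the Metropolis algorithm with any weight, reversible simulated tempering with any ladder of temperatures, and one tagged replica in reversible parallel tempering. Each may be applied to any increasing transformation of $f$, and may be tuned with complete knowledge of the problem.

Suppose $\pi_1<1/2$. The *round-trip time* $T$ is the reciprocal of the long-run number of passages of $X$, per step, from the set $\{p\ge1/2\}$ of typical points to $B_1$.

**Corollary 6.** *Let a tempering chain be given, with $\pi_1<1/2$ and $m=\lceil\log_2(1/\pi_1)\rceil$.*

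(i) *We have $R(B_1)\le4T$. Hence the parameter-free terraced deluge finds an optimum in $O(T^2m^2\log^2(2Tm))$ expected evaluations.*

(ii) *Suppose the chain has spectral gap at least $\lambda\in(0,1]$. Suppose also that, for some $\gamma>0$, we have $v\ge\gamma$ and the stationary probability of $B_1$ is at least $\gamma$. Then $R^*\le16/(\lambda^2\gamma)$, so Theorem 5 applies with this value of $R$.*

**Proof.** By (b), $v(x)p(x)\le\mu(v)=1$, so $v\le1/p$. By (a) and reversibility, the stationary flux from $x$ to $x'$ is at most $\mu(x)Q(x,x')\min\{v(x),v(x')\}$. Thus the Dirichlet form of the chain, evaluated at $g(X)$, is at most $\mathcal D(g)$.

(i) The rate $1/T$ is the stationary probability of being in $\{p\ge1/2\}$ and then reaching $B_1$ before returning. This is the effective conductance between the two sets of states. By Dirichlet's principle [9, Chapter 2], it is at most the Dirichlet form of any function equal to $0$ on the first set and $1$ on the second.

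Let $g\ge0$ attain the minimum in (1) for $B_1$, and put $\varphi=g1_{\{p\ge1/2\}}$. Then $\mathcal D(\varphi)\le\mu(\varphi^2/p)\le2\mu(g^2)$. Hence
$$1/T\le\mathcal D(g-\varphi)\le2\mathcal D(g)+4\mu(g^2)\le4/R(B_1).$$

(ii) Let $A=\{f\le y\}$, where $y$ is a value of $f$. If $\mu(A)>1/2$, then $\mu_A(g)^2\le2\mu(g^2)$, which suffices.

Otherwise $A$ and its complement have stationary probabilities at least $\gamma$ and $\gamma/2$, so $1_A$ has stationary variance at least $\gamma/4$. Write $v(y)$ for the value of $v$ where $f=y$. The flux into $A$ is at most
$$\sum_{x\notin A}\mu(x)v(x)Q(x,A)\le v(y)\mu(A).$$
The spectral gap therefore gives $v(y)\mu(A)\ge\lambda\gamma/4$. Thus $\mu_A\le4\mu v/(\lambda\gamma)$ pointwise, and also $\mu\le\mu v/\gamma$.

The stationary variance of $g(X)$ is at most $\mathcal D(g)/\lambda$. With $\bar g=\mu(vg)$, the Cauchy–Schwarz inequality gives
$$|\mu_A(g)-\bar g|^2\le\frac{4\mathcal D(g)}{\lambda^2\gamma},\qquad|\mu(g)-\bar g|^2\le\frac{\mathcal D(g)}{\lambda\gamma},\qquad\mu(g)^2\le\mu(g^2).$$
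Adding the square roots gives $|\mu_A(g)|\le4\sqrt{\mathcal E(g)/(\lambda^2\gamma)}$. □

The return trip in part (i) is essential, whatever algorithm is used.

**Proposition 7.** *For each $d$ there are $2^d$ objective functions on a common $(S,\mu,Q)$, with $\log(1/\pi_1)=O(d)$, that have the following properties. For each function there is a weight whose Metropolis chain, started from $\mu$, finds the optimum in $O(d^2)$ steps with probability at least $3/4$. Every algorithm that learns about $f$ only by evaluating it needs at least $2^{d-1}$ evaluations on average over the family.*

**Proof.** Take a complete binary tree of depth $d$, and subdivide each left edge by a new vertex, called a gate. Let $\mu$ be proportional to $40^{-\ell}$ at distance $\ell$ from the root. The root then has mass at least $0.95$.

Let $Q$ cross an edge towards the root with probability $1/2$, and away from it with probability $1/80$. On right edges multiply both probabilities by $\eta=1/(500d)$. The remaining probability is that of staying put. This kernel is reversible for $\mu$.

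Let $f=-2i$ at each original vertex of depth $i$, and $f=-2i+1$ at the gate below it. Finally lower the value at one leaf $z$ by one. The resulting functions differ only in the choice of $z$, which proves the lower bound.

Give the value $-2i$ the weight $M^i$, and give $z$ the weight $M^d$. Give the value $-2i+1$ the weight $M^i$ if the path to $z$ turns left at depth $i$, and $M^{i-1}$ otherwise. This is nonincreasing in $f$. In the limit $M\to\infty$, all moves that lower the weight are rejected.

In this limit, where the path turns right the chain follows it after $O(d)$ expected steps. Where it turns left, each departure from the vertex is wrong with probability at most $\eta$, and each stay at the gate ends in a step onward with probability $1/41$. So the chain leaves this depth in $O(1)$ expected steps, and errs with probability at most $41\eta$.

The total probability of a wrong start or turn is below $0.14$. Markov's inequality and a sufficiently large $M$ complete the proof. □

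### 3.2. Uniform sampling on a graph

Now let $\mu$ be uniform, and let $S$ be the vertex set of a graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Let $Q$ propose each neighbor with probability $1/\Delta$, and otherwise stay put. Then $\rho(x)=1/\operatorname{rank}(x)$, where $\operatorname{rank}(x)=|\{f\le f(x)\}|$, and
$$\mathcal D(g)=\frac1\Delta\sum_{\text{edges }xx'}\min\{\rho(x),\rho(x')\}\,(g(x)-g(x'))^2.$$

For a *wall* $W\subseteq S$, let $U_W$ be the set of points from which some path avoiding $W$ leads to $B_1$. Define the *PAS bottleneck*
$$\kappa=\min_W\,\bigl[\rho(W)+\mu(U_W)\bigr]\le1.$$
The first term is the expected number of visits that strong PAS makes to the wall. The second is the probability of starting on the optimum's side of it.

A search is *local* if every point it evaluates is either a uniform draw or a neighbor of a point already evaluated. If $W$ is *blocked*, its points are reported as infeasible, and the search may not continue from them. We write $\tilde O(t)$ for $O(t\log^2(2t))$.

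**Theorem 8.** (i) *The parameter-free terraced deluge finds an optimum in*
$$\tilde O\bigl(\Delta^2\kappa^{-4}(1+\log|S|)^4\bigr)$$
*expected evaluations. The same bound holds for finding an unblocked optimum when any set $W$ with $\rho(W)\le\kappa/2$ is blocked.*

(ii) *On every instance there is a set $W$ with $\rho(W)\le\kappa$ that has the following property. When $W$ is blocked, any local search finds an unblocked optimum within $t$ evaluations with probability at most $\kappa t$, even if it knows $f$ and $W$.*

**Proof.** (i) Let $g=1$ on $B_1$. For $0<t<1$, form a wall $W_t$ by taking, from each edge leaving $\{g>t\}$, an end with the smaller value of $\rho$. Then $U_{W_t}\subseteq\{g>t\}$, so
$$\kappa\le\rho(W_t)+\mu\{g>t\}.$$

Let $h(x)$ be the largest value of $|g(x)-g(x')|$ over neighbors $x'$ with $\rho(x')\ge\rho(x)$, or zero if there are none. If $x\in W_t$, then $|t-g(x)|\le h(x)$. Moreover $\sum_x\rho(x)h(x)^2\le2\Delta\mathcal D(g)$. Integrating over $t$ and using the Cauchy–Schwarz inequality gives
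$$\kappa\le2\sum_x\rho(x)h(x)+\mu(|g|)\le\sqrt{8\Delta H\,\mathcal D(g)}+\sqrt{\mu(g^2)}\le\sqrt{9\Delta H\,\mathcal E(g)}.$$
Thus $R(B_1)\le9\Delta H/\kappa^2$. Both $H$ and $m$ are $O(1+\log|S|)$, so Theorem 4 gives the bound.

If $W$ is blocked, run the algorithm on $S\setminus W$. Some optimum survives, because $\rho(B_1)=1$. Deleting $W$ can only increase $\mu$ and $\rho$ at the remaining points. A wall $W'$ in the new problem corresponds to the wall $W\cup W'$ in the old one, so the new bottleneck is at least $\kappa-\rho(W)\ge\kappa/2$. Finally $\mu(W)\le\rho(W)\le1/2$, so a uniform draw from $S\setminus W$ costs at most two evaluations on average.

(ii) Take a wall attaining $\kappa$. A successful local search must make a uniform draw that lands in $U_W$. Each draw does so with probability at most $\kappa$. □

So, when $\Delta$ and $\log|S|$ are polynomial in the problem size, there are two cases. If $1/\kappa$ is polynomial, one fixed algorithm solves the problem in polynomial time, even with the obstacles in (i). Otherwise, an obstacle that PAS meets with probability at most $\kappa$ defeats every polynomial-time local search.

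Both $\kappa$ and $R^*$ can be bounded by exhibiting paths.

**Corollary 9.** *Call a random path in the graph $C$-spread if it starts at a uniform point and visits each $x$ at most $C\rho(x)$ times on average.*

(i) *If some $C$-spread path always ends in $B_1$, then $\kappa\ge1/C$.*

(ii) *If, for every level set $A$, some $C$-spread path has its last point uniform on $A$, then $R^*\le3\Delta C^2H$. Given $C$, a run of strong PAS can then be simulated as in Theorem 5 at cost polynomial in $C$, $\Delta$, $\log|S|$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** Considering a worst point, where $\rho=\mu$, shows that $C\ge1$.

(i) The path either meets $W$ or starts in $U_W$. Hence $1\le C\rho(W)+\mu(U_W)$ for every wall $W$.

(ii) Let $F(xx')$ be the expected number of crossings of the edge $xx'$. Each visit belongs to at most two crossings, so $F(xx')\le2C\min\{\rho(x),\rho(x')\}$. Also $\sum F\le CH$. Therefore
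$$|\mu_A(g)-\mu(g)|\le\sum_{\text{edges }xx'}F(xx')\,|g(x)-g(x')|\le\sqrt{2\Delta C^2H\,\mathcal D(g)}.$$
It follows that $\mu_A(g)^2\le(1+2\Delta C^2H)\,\mathcal E(g)$. □

These paths need not be Markovian, reversible or efficiently computable.

### 3.3. The lattice

Let $S=\{1,\dots,k\}^n$, with two points adjacent when they differ in one coordinate. Fix a global minimizer $x^*$, and let $V_d$ be the number of points within Hamming distance $d$ of it. Given $L\ge1$, call a point $x$ at distance $d$ from $x^*$ *misleading* if $\operatorname{rank}(x)>LV_d$.

**Corollary 10.** *Suppose that, at each distance from $x^*$, at most a fraction $1/(2n+2)$ of the points are misleading. Then the parameter-free terraced deluge finds an optimum in an expected number of evaluations polynomial in $n$, $k$ and $L$.*

**Proof.** Start at a uniform point, at distance $D$ from $x^*$, and correct its wrong coordinates in random order. Given $D\ge d$, the point of this path at distance $d$ is uniform among all such points. So with probability at least $1/2$ the path contains no misleading point.

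The law of $D$ is binomial, hence unimodal, and therefore
$$P(D\ge d)\,P(D\le d)\le(n+1)P(D=d).$$
The path thus visits a given point $x$ at distance $d$ with probability
$$\frac{P(D\ge d)}{k^nP(D=d)}\le\frac{n+1}{V_d}.$$
This is at most $(n+1)L\rho(x)$ unless $x$ is misleading.

As in Corollary 9(i), every wall satisfies $1/2\le(n+1)L\rho(W)+\mu(U_W)$. So $\kappa\ge1/(2(n+1)L)$, and Theorem 8 applies with $\Delta=n(k-1)$. □

The function here may take $k^n$ distinct values, and no further condition is placed on its local minima.

## 4. Summary

The probabilities with which PAS visits the points of a finite domain define a network on the local moves. Resistance in that network bounds the cost of an implementable, comparison-based search. A single flow of low energy is enough to find the optimum, and such a flow onto every level set is enough to simulate PAS approximately. The size of the range plays no role, and no bound on a mixing time is assumed.

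The method is polynomially competitive with the round-trip time of every tempering chain. Under uniform sampling on a graph, the PAS bottleneck determines when efficient local search survives obstacles that PAS would rarely meet. It remains open whether the dependence on the resistance can be made linear.
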